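# Orbit Representatives and Generalisation: The Price of Canonicalisation

Claude

*Autonomous unpublished manuscript*

## Abstract

Elesedy reduces learning with invariant models to learning on a set of orbit representatives, and bounds the sample complexity by the covering numbers of that set. We determine how far this bound can be improved by choosing the representatives well. The benchmark is the covering number of the orbit space, which is what group averaging achieves.

When the support of the data is known, a single choice of representatives meets the benchmark at every scale, provided the covering radius is multiplied by 4. The constant is sharp: below 4, no function of the benchmark is an upper bound.

When the representatives are fixed before the support is known, the loss can be exponential however they are chosen. For orthogonal actions on $\mathbb R^d$, with the radius multiplied by $s$, the best choice for the worst group loses a factor $\exp\Theta(d/s+\log d)$. The loss is also exponential for every rule that orders planar point clouds. For weighted graphs on $m$ vertices, every canonical form admits an invariant task on which the nearest neighbour rule needs $e^{\Omega(m\log m)}$ examples, although a constant number suffices with data augmentation.

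# 1 Introduction

## 1.1 Motivation

Let a compact group $\mathcal G$ act by isometries on a metric space $(\mathcal X,\tau)$. Two standard constructions make a predictor $f$ invariant:

$$
\mathcal Of(x)=\int_{\mathcal G}f(gx)\,d\lambda(g)\qquad\text{and}\qquad f_\pi(x)=f(\pi(x)).
$$

The first is *averaging*. The second is *canonicalisation*, in which $\pi$ sends each input to a chosen representative of its orbit. The representatives form a *cross-section* $\mathcal X_\pi$.

Elesedy's thesis [9] develops both viewpoints and notes that the two constructions differ [9, Section 7.1]. It bounds the sample complexity of empirical risk minimisation over invariant Lipschitz hypotheses in terms of the covering numbers of $\mathcal X_\pi$ [9, Section 6.4]. The cross-section is left to the user, so the bound improves with a good choice.

No choice can go below the covering numbers of the orbit space. For permutations of real numbers, a leading example in [9], sorting attains this floor because it preserves distances between orbits. For many other groups every canonicalisation is discontinuous [8]. Discontinuity alone, however, does not say how many examples are lost. Our aim is to find out how close the best cross-section comes to the floor.

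## 1.2 Overview

Write $N(A,\epsilon)$ for the covering number of $A$ and $N_{\mathcal G}(A,\epsilon)$ for that of its image in the orbit space.

In Section 3 the cross-section may depend on the support of the data, which we take to be $\mathcal X$. Theorem 3.1 gives a cross-section with

$$
N(\mathcal X_\pi,4\epsilon)\le N_{\mathcal G}(\mathcal X,\epsilon)\qquad\text{for all }\epsilon>0.
$$

Theorem 3.2 shows that 4 cannot be lowered, even if an arbitrary function is applied to the right hand side.

In Section 4 one canonicalisation of the unit ball of $\mathbb R^d$ must serve every support $A$. Its *price* $K_\pi(s)$ is the largest value of $N(\pi A,s\epsilon)/N_{\mathcal G}(A,\epsilon)$. Theorem 4.2 gives, for large $d$ and all $s\ge1$,

$$
\sup_{\mathcal G}\,\inf_\pi\,\log K_\pi(s)=\Theta\Big(\frac ds+\log d\Big).
$$

Thus a polynomial price can be guaranteed only by giving up a factor of order $d/\log d$ in accuracy. Theorem 4.7 shows that the exponential loss already occurs for permutations of points in the plane.

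Section 5 translates these results into sample complexities. It also shows that if $\log|\mathcal G|$ is small compared with $d$, then every canonicalisation has a support on which it gives essentially no benefit. This leads to the separation for nearest neighbours.

## 1.3 Preliminaries

### 1.3.1 Setup, Assumptions and Technicalities

The space $\mathcal X$ is compact, the action is continuous, and $\lambda$ is the Haar probability measure. The distance between orbits is

$$
\tau_{\mathcal G}(x,y)=\min_{g\in\mathcal G}\tau(x,gy).
$$

A *canonicalisation* is a Borel map $\pi:\mathcal X\to\mathcal X$ with $\pi(x)\in\mathcal Gx$ and $\pi(gx)=\pi(x)$. Its image $\mathcal X_\pi=\{x:\pi(x)=x\}$ is a measurable cross-section in the sense of [9]. A *support* is a non-empty compact invariant set.

The numbers $N(A,\epsilon)$ and $N_{\mathcal G}(A,\epsilon)$ count the fewest closed balls of radius $\epsilon$, centred in $\mathcal X$, that cover $A$ in $\tau$ and $\tau_{\mathcal G}$ respectively. For every support,

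$$
N_{\mathcal G}(A,\epsilon)\le N(\pi A,\epsilon)\le N(A,\epsilon).\tag{1.1}
$$

The letters $c,C$ denote positive absolute constants whose values may change. The standard normal distribution function is $\Phi$.

### 1.3.2 Commonly Used Results

**Borel selection.** A continuous surjection between compact metric spaces has a Borel right inverse [10]. Hence, if a compact set $F\subset\mathcal X$ meets every orbit, there is a canonicalisation with $\mathcal X_\pi\subset F$.

**Gaussian isoperimetry** [17]. If a Borel set has standard Gaussian measure $\Phi(b)$, its open $t$-neighbourhood has measure at least $\Phi(b+t)$.

**Concentration on the sphere** [17]. If $x$ is uniform on the unit sphere of $\mathbb R^d$ and $h$ is 1-Lipschitz, then $\mathbb P(|h(x)-\mathbb Eh|>u)\le2e^{-cdu^2}$.

**Dold's theorem** [7]. If a non-trivial finite group acts freely and linearly on the spheres $S^a$ and $S^b$ with $a>b$, there is no continuous equivariant map $S^a\to S^b$.

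**The local lemma** [1]. Consider finitely many events of probability at most $q$. Suppose each is mutually independent of all but at most $\Delta$ of them, counting itself. If $eq\Delta\le1$, then with positive probability none occurs.

**The Gilbert–Varshamov bound** [18]. For large $n$, there is a subgroup of $\{\pm1\}^n$ of order at least $2^{n/6}$ whose distinct elements differ in at least $n/4$ places.

# 2 Related Literature

## 2.1 Symmetry and Generalisation

Covering arguments for invariant models appear in [20, 21] as well as [9]. Tahmasebi and Jegelka [23] compare generalisation bounds for canonicalisation and averaging.

The closest work is by Sverdlov, Friedman, Hordan and Dym [22]. They place the bounds for canonicalised models between those for averaged and unconstrained models, as in (1.1), and conjecture that averaging should generalise better than canonicalisation. We optimise over all canonicalisations. At the level of covering numbers, the advantage of averaging is then a constant factor in scale when the support is known, and can be exponential when it is not.

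Dym, Lawrence and Siegel [8] use topology to rule out continuous canonicalisation for permutations and rotations of point clouds. They also bound the sizes of frames that restore continuity. Proposition 4.5 is in the same spirit. We know of no earlier exponential lower bound on covering numbers that holds for every canonicalisation.

## 2.2 Clustering and Partitions of Metric Spaces

The proof of Theorem 3.1 adapts the doubling argument of hierarchical clustering [6]. Arutyunova and Röglin [2] show that requiring $k$-centre clusterings to be nested costs exactly a factor of 4. Their lower bound does not give ours, since covers of a cross-section need not be nested and we allow extra balls. We obtain the constant from online bidding [4].

Lemma 4.6 is a nested version of the *sparse partitions* of Jia et al. [12]. The trade-off $e^{\Theta(d/s)}$ for a single partition, and its proof by random clustering and isoperimetry, are due to Filtser [11] and Czumaj et al. [5]. Hierarchies of such partitions are studied in [3]. Our upper bound keeps this trade-off at all scales of an orbit space simultaneously.

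For the lower bounds we borrow the use of quotients by codes from Khot and Naor [14]. Isoperimetry of fundamental domains appears in [15]. The concentration argument in Section 5.2 is the one familiar from adversarial examples [19].

# 3 Cross-Sections I: Known Support

## Summary

At one prescribed scale the floor in (1.1) is easily attained: take an optimal cover of the orbit space and choose each representative near a centre. Different scales may ask for different representatives. We show that reconciling them costs exactly a factor of 4.

## 3.1 A Factor of Four Suffices

**Theorem 3.1.** There is a canonicalisation such that $N(\mathcal X_\pi,4\epsilon)\le N_{\mathcal G}(\mathcal X,\epsilon)$ for all $\epsilon>0$.

*Proof.* Let $r_j=2^{-j}r_0$, where $r_0$ exceeds the diameter of $\mathcal X$. Let $F_j$ be a smallest $r_j$-cover of $\mathcal X$ in $\tau_{\mathcal G}$. For $j=0,1,\dots$ in turn, move each point of $F_{j+1}$ along its orbit until it is within $\tau$-distance $r_j$ of $F_j$.

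The compact sets

$$
U_j=\{x:\tau(x,F_j)\le2r_j\}
$$

are decreasing, because $2r_{j+1}+r_j=2r_j$. Each meets every orbit, and orbits are compact, so their intersection also meets every orbit. Choose $\mathcal X_\pi$ inside it.

If $r_{j+1}<\epsilon\le r_j$, then

$$
N(\mathcal X_\pi,4\epsilon)\le N(U_j,2r_j)\le|F_j|\le N_{\mathcal G}(\mathcal X,\epsilon).
$$

For $\epsilon>r_0$ both covering numbers equal 1. ∎

## 3.2 A Factor of Four Is Necessary

**Theorem 3.2.** Let $1\le p<\infty$, let $0<s<4^{1/p}$, and let $\Psi:\mathbb N\to\mathbb N$ be any function. There is a finite set $\mathcal X$ in a finite dimensional $\ell_p$ space, with a group $\mathcal G$ acting on it by coordinate sign changes, such that every canonicalisation satisfies

$$
N(\mathcal X_\pi,s\epsilon)>\Psi\big(N_{\mathcal G}(\mathcal X,\epsilon)\big)\qquad\text{for some }\epsilon>0.
$$

This remains true if the balls covering $\mathcal X_\pi$ may be centred anywhere in the ambient space.

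The case $p=1$ shows that Theorem 3.1 is sharp. The idea is to make each representative contain a route from a leaf to the root of a tree. A route with many stops is too long at a coarse scale, and a route with few stops is too long at a fine one.

*Proof.* We may assume that $\Psi$ is positive and non-decreasing. Fix $\kappa$ with $s^p<\kappa<4$. By Lemma A.1 there are $0<r_1<\dots<r_L$ such that every sequence $0=j_0<j_1<\dots<j_m=L$ has an index $k\ge1$ with

$$
r_{j_1}+\dots+r_{j_k}>\kappa\,r_{j_{k-1}+1}.\tag{3.1}
$$

Set $\epsilon_i=r_i^{1/p}$.

**The space.** Take a rooted tree with leaves at level 0 and root at level $L$. It has $M_i$ nodes at level $i$, each with $M_{i-1}/M_i$ children when $i\ge1$. We choose the numbers $M_i$ at the end.

Form a graph by joining every node to each of its strict ancestors. An edge has weight $r_j$ if its upper endpoint is at level $j$. Identify a set of edges $\omega$ with the vector whose coordinate at an edge $e$ is $\operatorname{weight}(e)^{1/p}$ for $e\in\omega$, and 0 otherwise. Then $\|\omega-\omega'\|_p^p$ is the weight of the symmetric difference $\omega\triangle\omega'$.

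Let $\mathcal G$ consist of the edge sets in which every degree is even, acting by symmetric difference. After a translation of the coordinates, this is an action by sign changes. Let $\mathcal X$ consist of the edge sets whose vertices of odd degree are $\{v\}\triangle\{\text{root}\}$ for some node $v$. There is one orbit for each $v$.

Toggling an edge moves between the orbits of its endpoints. Every node below level $i$ is joined to a node at level $i$, so for $1\le i\le L$,

$$
N_{\mathcal G}(\mathcal X,\epsilon_i)\le M_i+\dots+M_L\le LM_i.
$$

Suppose for a contradiction that representatives $\omega(v)$ can be chosen with

$$
N(\mathcal X_\pi,s\epsilon_i)\le\Psi(LM_i)\qquad(1\le i\le L).\tag{3.2}
$$

**Many representatives have bounded norm.** By (3.2) with $i=L$, one ball of radius $s\epsilon_L$ contains $\omega(v)$ for a set $W$ of at least $M_0/\Psi(L)$ leaves. Apply one group element to the whole cross-section so that one of these representatives becomes the single edge from its leaf to the root. This preserves (3.2) and gives

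$$
\|\omega(v)\|_p\le(2s+1)\epsilon_L\le9\epsilon_L\qquad(v\in W).
$$

**Each has a bad scale.** For a leaf $v$, let $T_j(v)$ be the subtree rooted at its ancestor of level $j$. Let $E_j(v)$ be the set of edges whose lower endpoint lies in $T_j(v)$. At a fixed level, different subtrees give disjoint edge sets.

The only vertices of odd degree in $\omega(v)$ are $v$ and the root, so $\omega(v)$ contains a path between them. Let $0=j_0<j_1<\dots<j_m=L$ be the successive record levels along this path. Choose $k$ as in (3.1) and set $i(v)=j_{k-1}+1$.

An edge leaving $T_j(v)$ must lead to a level above $j$. The path therefore stays in $T_j(v)$ until it first exceeds level $j$. So the edges that set the first $k$ records all belong to $E_{i(v)-1}(v)$. Their weights are $r_{j_1},\dots,r_{j_k}$, and hence

$$
\big\|\omega(v)\big|_{E_{i-1}(v)}\big\|_p>\kappa^{1/p}\epsilon_i\qquad\text{for }i=i(v).\tag{3.3}
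$$

**Counting.** Some $i$ equals $i(v)$ for at least $M_0/(L\Psi(L))$ leaves of $W$. These leaves occupy at least $M_{i-1}/(L\Psi(L))$ subtrees of level $i-1$. Select one such leaf from each of these subtrees.

Consider a ball of radius $s\epsilon_i$ and centre $z$ that contains a selected representative. Then $\|z\|_p\le13\epsilon_L$. For each selected $\omega(v)$ in the ball, (3.3) gives

$$
\big\|z\big|_{E_{i-1}(v)}\big\|_p\ge(\kappa^{1/p}-s)\epsilon_1.
$$

These coordinate sets are disjoint. The number of selected representatives in the ball is therefore at most

$$
b=\left(\frac{13\epsilon_L}{(\kappa^{1/p}-s)\epsilon_1}\right)^p,
$$

which does not depend on $M_0,\dots,M_L$. Now (3.2) implies

$$
M_{i-1}\le bL\,\Psi(L)\,\Psi(LM_i).
$$

Starting from $M_L=1$, choose each $M_{i-1}$ to be a multiple of $M_i$ that violates this inequality. This gives the contradiction. ∎

# 4 Cross-Sections II: Unknown Support

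## Summary

A rule such as sorting is fixed once and applied to every data set. We measure the worst loss of such a rule over all supports and scales, and find its optimal order in terms of the dimension. Throughout this section, $\mathcal X$ is the Euclidean unit ball of $\mathbb R^d$, $d\ge2$, and $\mathcal G$ is a compact group of orthogonal matrices.

## 4.1 The Price of a Canonicalisation

**Definition 4.1.** The *price* of $\pi$ at *stretch* $s\ge1$ is

$$
K_\pi(s)=\sup_{A,\,\epsilon}\frac{N(\pi A,s\epsilon)}{N_{\mathcal G}(A,\epsilon)},
$$

where $A$ ranges over supports and $\epsilon>0$.

Write $D(x,\epsilon)=\{y\in\mathcal X:\tau_{\mathcal G}(x,y)\le\epsilon\}$. Covering $A$ by such sets shows that

$$
K_\pi(s)=\sup_{x,\,\epsilon}N\big(\mathcal X_\pi\cap D(x,\epsilon),\,s\epsilon\big).\tag{4.1}
$$

So the price counts the pieces into which $\pi$ tears a ball of the orbit space. Sorting real numbers has price 1, and for a finite group the price is at most $|\mathcal G|$. Rescaling leaves it unchanged, so in lower bounds we may give $\mathcal X$ any convenient radius.

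**Theorem 4.2.**

1. Every compact group of orthogonal $d\times d$ matrices has a canonicalisation such that, for all $s\ge1$,
$$K_\pi(s)\le C(d\log d)^2e^{Cd/s}.$$
2. For every sufficiently large $d$ there is a finite abelian group of orthogonal $d\times d$ matrices such that, for every canonicalisation and all $s\ge1$,
$$\log K_\pi(s)\ge c\Big(\frac ds+\log d\Big).$$

## 4.2 Proof of the Lower Bound

The term $d/s$ comes from isoperimetry and the term $\log d$ from topology. Let $\mathbb T^n\subset(\mathbb R^2)^n$ be the product of $n$ unit circles. The group $\{\pm1\}^n$ acts freely on it, with one sign for each circle.

**Lemma 4.3.** Let $\mathsf H$ be a subgroup of $\{\pm1\}^n$ with $|\mathsf H|>2$, and define $a>0$ by $\Phi(-a)=1/|\mathsf H|$. Let $\sigma:\mathbb T^n\to\mathsf H$ be Borel with $\sigma(gu)=g\sigma(u)$ for all $g\in\mathsf H$. For each $0<t\le a$, there is a point $u\in\mathbb T^n$ within distance $\sqrt{2\pi}\,t$ of which $\sigma$ takes at least $e^{at/2}$ values.

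*Proof.* By equivariance, each fibre of $\sigma$ has uniform measure $1/|\mathsf H|$. The map $z\mapsto(e^{2\pi\mathrm i\Phi(z_j)})_{j\le n}$ is $\sqrt{2\pi}$-Lipschitz and carries Gaussian measure to uniform measure on $\mathbb T^n$. Pull the fibres back by this map.

By isoperimetry, their $t$-neighbourhoods each have Gaussian measure at least $\Phi(t-a)$. Since $(\log\Phi)'(v)\ge|v|$ for $v\le0$,

$$
\Phi(t-a)\ge\Phi(-a)e^{at-t^2/2}\ge e^{at/2}/|\mathsf H|.
$$

Summing over the fibres shows that some point lies in at least $e^{at/2}$ of the neighbourhoods. Take $u$ to be its image. ∎

Below we use that $a=(1+o(1))\sqrt{2\log|\mathsf H|}$ as $|\mathsf H|\to\infty$.

**Proposition 4.4.** Let $n$ be large, and let $\mathcal G$ be a Gilbert–Varshamov subgroup of $\{\pm1\}^n$ acting on $(\mathbb R^2)^n$. Every canonicalisation has $K_\pi(s)\ge e^{n/(90s)}$ for all $s\ge1$.

*Proof.* Define $\sigma$ on $\mathbb T^n$ by $\pi(u)=\sigma(u)u$. This map is Borel and equivariant, and $a\ge\sqrt n/3$. Apply Lemma 4.3 with $t=\sqrt n/(15s)$ and put $\epsilon=3t$. We obtain at least $e^{n/(90s)}$ points $u'$ within $\epsilon$ of some $u$, with distinct values of $\sigma$.

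Each $\pi(u')$ is within $\epsilon$ of $\sigma(u')u$. Distinct points of $\mathcal Gu$ are at least $\sqrt n$ apart. The representatives $\pi(u')$ therefore lie in $D(u,\epsilon)$ and are separated by at least $\sqrt n-2\epsilon>2s\epsilon$. Now use (4.1). ∎

**Proposition 4.5.** Let $p$ be prime, and let the cyclic group of order $p$ act on $\mathbb R^p\oplus\mathbb R^p$ by shifting both components. Every canonicalisation has $K_\pi(s)=p$ for all $s\ge1$.

*Proof.* The unit vectors whose two components each sum to zero form a sphere $S^{2p-3}$. The action on it is free because $p$ is prime. Let $h(x)$ be the distance from $x$ to $\mathcal X_\pi$.

Suppose that $h$ is non-constant on every orbit in this sphere. Subtracting the mean from $(h(gx))_{g\in\mathcal G}$ and normalising gives a continuous equivariant map to $S^{p-2}$, on which the shifts again act freely. This contradicts Dold's theorem.

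So $h$ is constant on some orbit $\mathcal Gx$. The constant is 0, since the orbit contains a representative. Thus all $p$ points of $\mathcal Gx$ are limits of representatives. For small $\epsilon$, the set $D(x,\epsilon)$ contains $p$ representatives that are more than $2s\epsilon$ apart. Hence $K_\pi(s)\ge p$, and the reverse inequality holds because $|\mathcal G|=p$. ∎

*Proof of Theorem 4.2, part 2.* Take $n=\lfloor d/4\rfloor$ and a prime $p\in[d/8,d/4]$. Let the product of the two groups above act on $\mathbb R^{2n}\oplus\mathbb R^{2p}$, fixing the remaining coordinates. A canonicalisation restricts to one on each summand, and the separated sets constructed above remain separated in $\mathbb R^d$. Hence $\log K_\pi(s)\ge\max\{n/(90s),\log p\}$. ∎

## 4.3 Proof of the Upper Bound

We first partition the orbit space over a finite range of scales. We then join infinitely many such ranges into a tree and lift the tree to $\mathcal X$.

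**Lemma 4.6.** Let $0<r\le1$, $\ell\ge1$ and $r_i=2^{-i}r$. There are finite partitions $\mathcal P_1,\dots,\mathcal P_\ell$ of $\mathcal X$ into invariant sets, each refining the previous one, such that:

1. Every cell of $\mathcal P_i$ has $\tau_{\mathcal G}$-diameter at most $2r_i$.
2. For all $x\in\mathcal X$ and $0\le\eta\le1/4$, the set $D(x,\eta r_i)$ meets at most $Cd\log(2^\ell d)\,e^{6d\eta}$ cells of $\mathcal P_i$.

*Proof.* **Construction.** Let centres arrive in the ball of radius 2 according to a unit rate Poisson process in space and time. Assign each point of $\mathcal X$ to the earliest centre within $\tau_{\mathcal G}$-distance $r_1$. This gives $\mathcal P_1$.

Mark every centre with an independent copy of the process, and use that copy to split its cell at radius $r_2$. Continue for $\ell$ levels. Almost surely the partitions are finite and have property 1.

**One ball.** Fix $x$, $i$ and $\rho\le r_i/2$. In a process at level $h\le i$, call a centre a *candidate* if it is within $\tau_{\mathcal G}$-distance $r_h+\rho$ of $x$ and arrives no later than the first centre within $r_h-\rho$. That first centre is within $r_h$ of all of $D(x,\rho)$, so points of $D(x,\rho)$ are assigned only to candidates.

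Let $V(x,u)$ be the volume of the $u$-neighbourhood of $\mathcal Gx$ in $\mathbb R^d$. The number of candidates in one process is geometric on $\{1,2,\dots\}$. By Lemma A.2, its success probability is

$$
q_h=\frac{V(x,r_h-\rho)}{V(x,r_h+\rho)}\ge\Big(\frac{r_h-\rho}{r_h+\rho}\Big)^d\ge e^{-3d\rho/r_h}.
$$

Each cell of $\mathcal P_i$ meeting $D(x,\rho)$ is indexed by a chain of $i$ candidates. Let $Z(x,i,\rho)$ count these chains. A geometric sum of independent, identically distributed geometric variables is geometric, and the success probabilities multiply. So $Z(x,i,\rho)$ is geometric with success probability $q_1\cdots q_i\ge e^{-6d\rho/r_i}$. For $H\ge1$,

$$
\mathbb P\big(Z(x,i,\rho)>He^{6d\rho/r_i}\big)\le e^{1-H}.\tag{4.2}
$$

**All balls.** Set $\delta=r_\ell/(8d)$ and $R=r/\delta=2^{\ell+3}d$. Take a maximal set $\mathcal N\subset\mathcal X$ with pairwise $\tau_{\mathcal G}$-distances greater than $\delta$. Call $x\in\mathcal N$ *bad* if the event in (4.2) occurs for some $i$ and some positive multiple $\rho\le r_i/2$ of $\delta$. This has probability at most $R^2e^{1-H}$.

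Whether $x$ is bad depends only on the first level centres within $\tau_{\mathcal G}$-distance $r$ of $x$, together with their marks. It is therefore mutually independent of the events at points more than $2r$ away.

For $y\in\mathcal N$ within $2r$ of $x$, the $\delta/2$-neighbourhoods of the orbits $\mathcal Gy$ are disjoint and lie in the $3r$-neighbourhood of $\mathcal Gx$. By Lemma A.2,

$$
V(y,\delta/2)\ge(10R)^{-d}V(y,5r)\ge(10R)^{-d}V(x,3r).
$$

So there are at most $(10R)^d$ such $y$. With $H=2+2\log R+d\log(10R)$, the local lemma gives an outcome with no bad points.

Finally, any $D(x,\eta r_i)$ with $\eta\le1/4$ lies in some $D(y,\rho)$ with $y\in\mathcal N$ and $\rho$ a multiple of $\delta$ satisfying $\rho\le\eta r_i+2\delta\le r_i/2$. It therefore meets at most $He^{6d\eta+3/2}$ cells. ∎

*Proof of Theorem 4.2, part 1.* Let $\ell$ be least with $2^\ell\ge64d$, and now write $r_j=2^{-j}$. Put $\mathcal P_0=\{\mathcal X\}$. For each $w\ge1$, Lemma 4.6 with $r=r_{(w-1)\ell}$ supplies nested partitions $\mathcal P_j$ for $(w-1)\ell<j\le w\ell$. Partitions from different ranges need not be nested.

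**The tree.** For each $w\ge0$, choose a point $z(Q)$ in every cell $Q\in\mathcal P_{w\ell}$. For $w\ge1$, let $Q^-$ be the cell of $\mathcal P_{(w-1)\ell}$ containing $z(Q)$. For $(w-1)\ell<j\le w\ell$, let $Q^j$ be the cell of $\mathcal P_j$ containing $Q$.

The root of the tree is $\mathcal X$. For $(w-1)\ell<j\le w\ell$, the nodes at depth $j$ are the distinct pairs

$$
(Q^-,Q^j),\qquad Q\in\mathcal P_{w\ell}.
$$

At depth $w\ell$ we identify $(Q^-,Q)$ with $Q$. The parent of $(Q^-,Q^j)$ is $(Q^-,Q^{j-1})$, except at the first depth of a range, where it is $Q^-$.

Give the root the location $z(\mathcal X)$. Give every other node the location $z(Q)$ for one of the cells $Q$ that produce it. The locations of a node at depth $j$ and of any of its children then lie in a common cell of $\mathcal P_j$, so their $\tau_{\mathcal G}$-distance is at most $2r_j$. Working down from the root, move the locations along their orbits so that this bound holds in Euclidean distance. Cells are invariant, so no location changes cell.

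**The cross-section.** Along each infinite branch the locations converge, and the limit is within $4r_j$ of the location at depth $j$. Let $F$ be the set of limits. It is compact, being a continuous image of the space of branches.

Fix $x\in\mathcal X$. For every $w$, consider the cell of $\mathcal P_{w\ell}$ containing $x$. Its ancestor at any depth $j$ has location within $\tau_{\mathcal G}$-distance $4r_j$ of $x$. By König's lemma some infinite branch has this property at every depth, and its limit lies in $\mathcal Gx$. So $F$ meets every orbit, and we choose $\mathcal X_\pi\subset F$.

**The price.** Let $s\ge64$ and fix $x$ and $\epsilon$. If $s\epsilon\ge4$, one ball suffices in (4.1). Otherwise choose $j\ge1$ and $w$ with

$$
s\epsilon/8<r_j\le s\epsilon/4,\qquad(w-1)\ell<j\le w\ell.
$$

Consider a branch with limit $y\in D(x,\epsilon)$, and write $Q_v$ for its node at depth $v\ell$. Its node at depth $j$ is $(Q_{w-1},Q_w^j)$, whose location is within $4r_j\le s\epsilon$ of $y$. It remains to count the possible pairs.

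The cell $Q_{w-1}$ contains $z(Q_w)$, which is within $4r_{w\ell}$ of $y$. The cell $Q_w^j$ contains $z(Q_{w+1})$, which is within $4r_{(w+1)\ell}$ of $y$. Thus, for both $h=(w-1)\ell$ and $h=j$, the relevant cell of $\mathcal P_h$ meets

$$
D(x,\epsilon+4\cdot2^{-\ell}r_h)\subset D(x,\eta r_h),\qquad\eta=\frac8s+\frac1{16d}\le\frac14.
$$

By Lemma 4.6 there are at most $C(d\log d)^2e^{96d/s}$ pairs.

For $1\le s<64$, cover each ball of radius $64\epsilon$ by at most $129^d$ balls of radius $\epsilon$. This gives $K_\pi(s)\le129^dK_\pi(64)$, which has the required form. ∎

## 4.4 Special Case: Point Clouds

The group in Proposition 4.4 was designed for the lower bound. The same mechanism applies to permutations as soon as the objects being permuted are not scalars.

**Theorem 4.7.** Let $\mathsf S_m$ permute the points of a cloud in $(\mathbb R^k)^m$, where $k\ge2$ and $m\ge C$. For every canonicalisation and all $s\ge1$,

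$$
\log K_\pi(s)\ge\frac{cm}{s^2\log(2s)}.
$$

Together with Theorem 4.2, this shows that for fixed $k\ge2$ and $s$ the best price is $e^{\Theta(m)}$. For $k=1$ it is 1.

*Proof.* Let $n=\lfloor m/2\rfloor$, and work in a plane of $\mathbb R^k$. For $u\in\mathbb T^n$, let $x(u)$ list the points $z_i+u_i$ and $z_i-u_i$, where $z_i=(4i,0)$. Append the origin if $m$ is odd. The points of this cloud are at least 2 apart, and $\|x(u)-x(u')\|=\sqrt2\|u-u'\|$.

Write $\pi(x(u))=g(u)x(u)$. Set $\sigma_i(u)=1$ if the representative lists $z_i+u_i$ before $z_i-u_i$, and $\sigma_i(u)=-1$ otherwise. Negating $u_i$ leaves the orbit unchanged, so $\sigma$ is equivariant under $\{\pm1\}^n$.

Apply Lemma 4.3 with $t=\beta\sqrt n$, where $0<\beta\le1$, noting that $a\ge\sqrt n$. We obtain a point $u$ and at least $e^{\beta n/2}$ points $u'$ with distinct sign patterns and

$$
\|x(u')-x(u)\|\le\epsilon:=4\beta\sqrt n.
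$$

Suppose that $\pi(x(u'))$ and $\pi(x(u''))$ lie in one ball of radius $s\epsilon$. Then

$$
\|g(u')x(u)-g(u'')x(u)\|\le2s\epsilon+2\epsilon\le4s\epsilon.
$$

If $\sigma(u')$ and $\sigma(u'')$ differ in $h$ places, the two permutations put at least $h$ points in different positions. The left hand side is then at least $2\sqrt h$. So $h\le\nu n$, where $\nu=64s^2\beta^2$.

For $\nu\le1$, a Hamming ball of radius $\nu n$ has at most $(e/\nu)^{\nu n}$ elements. By (4.1),

$$
\log K_\pi(s)\ge n\big(\beta/2-\nu\log(e/\nu)\big).
$$

Take $\beta=c_0/(s^2\log(2s))$ for a small absolute constant $c_0$. Then $\nu\le1$ and

$$
\nu\log(e/\nu)\le64c_0\beta\,\frac{4\log(2s)+2\log(1/c_0)}{\log(2s)}\le\frac\beta4.
$$

Hence $\log K_\pi(s)\ge\beta n/4$. ∎

# 5 Implications for Generalisation

## Summary

We show that the covering numbers above determine the sample complexities of canonicalised and averaged Lipschitz models. We then give a separation for a specific learning algorithm on an invariant Lipschitz target.

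## 5.1 Sample Complexity

Let $\mathcal F$ be the class of 1-Lipschitz functions $\mathcal X\to\mathbb R$, and set $\mathcal F_\pi=\{f\circ\pi:f\in\mathcal F\}$. For a class $\mathcal H$ and a support $A$, let $n(\mathcal H,A,\epsilon)$ be the least positive number of i.i.d. noiseless examples from which some algorithm achieves

$$
\mathbb P\big(|\hat f(X)-f^\star(X)|>\epsilon\big)\le1/5
$$

for every $f^\star\in\mathcal H$ and every invariant distribution on $A$. The probability is over the training sample and the test input. The next lemma is the usual covering and packing argument.

**Lemma 5.1.** For every support $A$ and $\epsilon>0$,

$$
\tfrac12N(\pi A,2\epsilon)\le n(\mathcal F_\pi,A,\epsilon)\le2N(\pi A,\epsilon/2),
$$

$$
\tfrac12N_{\mathcal G}(A,2\epsilon)\le n(\mathcal{OF},A,\epsilon)\le2N_{\mathcal G}(A,\epsilon/2).
$$

*Proof.* Let $\varrho(x,y)$ be $\tau(\pi x,\pi y)$ in the first case and $\tau_{\mathcal G}(x,y)$ in the second. Real valued Lipschitz functions extend from subsets with the same constant, so each class consists exactly of the functions that are 1-Lipschitz for $\varrho$.

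Given a cover of size $N$ and radius $\epsilon/2$, split $A$ into at most $N$ cells of $\varrho$-diameter at most $\epsilon$. Predict the label of any training point in the same cell. If the cells have probabilities $p_i$, the failure probability is at most $\sum_ip_i(1-p_i)^n\le N/(en)$. This is below $1/5$ for $n=2N$.

Conversely, take a maximal subset of $A$ with pairwise $\varrho$-distances greater than $2\epsilon$. Its size $N'$ is at least the covering number at radius $2\epsilon$. We may assume $N'\ge2$, and let $\gamma>2\epsilon$ be the least pairwise distance. Every labelling of these points by $0$ and $\gamma$ extends to a member of the class.

Choose the labelling uniformly at random, and give each of the $N'$ orbits equal probability. If $n\le N'/2$, the test orbit is unseen with probability at least $1/2$. Any algorithm then fails with probability at least $1/4$. ∎

**Corollary 5.2.** The canonicalisation of Theorem 3.1 satisfies

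$$
n(\mathcal F_\pi,\mathcal X,16\epsilon)\le4\,n(\mathcal{OF},\mathcal X,\epsilon)\qquad\text{for all }\epsilon>0.
$$

In the setting of Section 4, every canonicalisation satisfies, for $s\ge4$,

$$
\tfrac14K_\pi(4s)\le\sup_{A,\,\epsilon}\frac{n(\mathcal F_\pi,A,s\epsilon)}{n(\mathcal{OF},A,\epsilon)}\le4K_\pi(s/4).
$$

*Proof.* Combine Lemma 5.1 with Theorem 3.1 and Definition 4.1 respectively. ∎

The lower bound uses targets in $\mathcal F_\pi$, which can be larger than $\mathcal{OF}$. A separation on targets in $\mathcal{OF}$ must restrict the algorithm, because a learner that knows $\mathcal G$ can recover each orbit from its representative. We give such a separation next.

## 5.2 Small Groups and Nearest Neighbours

Return to the setting of Section 4. Let $M$ be the size of a smallest $d^{-1/2}$-cover of $\mathcal G$ in operator norm, so that $M\le|\mathcal G|$ for finite groups. With $\chi(g)=\operatorname{Tr}(g)$ and a sufficiently large absolute constant $C$, define

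$$
\theta=C\sqrt{\frac{\log(2M)}d},\qquad\alpha=\lambda\{g:\chi(g)\ge d/3\}.
$$

**Theorem 5.3.** For every canonicalisation there is a support $A$ in the unit sphere such that

$$
N_{\mathcal G}(A,\theta)=1\qquad\text{and}\qquad N(\pi A,\epsilon)\ge N(A,\epsilon+2\theta)\quad\text{for all }\epsilon>0.
$$

If $\theta\le1/30$, there is also an invariant input $X$ for which the label $Y=\|X\|$ is uniform on $\{0,1\}$ and the following hold. On any training sample of size $n$ containing both labels:

1. The nearest neighbour rule with full data augmentation has zero classification risk.
2. The nearest neighbour rule on canonicalised inputs has classification risk at least $\frac12(1-n\alpha)$.

At scales well above $\theta$, this support therefore puts canonicalisation at the upper end of (1.1), alongside models that ignore the symmetry.

*Proof.* Let $h(x)$ be the distance from $x$ to the set of representatives of norm 1. Draw $x$ uniformly from the unit sphere. For each $g$, the point $gx$ is also uniform. The function $x\mapsto\langle x,gx\rangle$ is 2-Lipschitz and has mean $\chi(g)/d$.

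Put $u=\theta/4$, so that $u\ge2d^{-1/2}$. By concentration and a union bound, there is an $x$ such that

$$
|h(gx)-\mathbb Eh|\le u,\qquad|\langle x,gx\rangle-\chi(g)/d|\le2u
$$

for every $g$ in the cover of $\mathcal G$. For arbitrary $g\in\mathcal G$, the same inequalities hold with right hand sides $3u/2$ and $3u$. Since $h$ vanishes at $\pi(x)$, it is at most $3u$ on the whole orbit $\mathcal Gx$.

For each $g'$ in the cover, choose a unit representative within $7u/2$ of $g'x$. Rounding $g$ to the cover gives a Borel map $g\mapsto y_g\in\mathcal X_\pi$, taking finitely many values, with

$$
\|y_g-gx\|\le\theta.
$$

Let $A$ be the union of the orbits of these points. Then $A\subset D(x,\theta)$. Each point $g'y_g$ of $A$ is within $2\theta$ of $y_{g'g}\in\pi A$. This proves the covering claims.

Now let $X=0$ with probability $1/2$. Otherwise let $X=G'y_G$, where $G,G'\sim\lambda$ are independent. Full augmentation amounts to using the distance $\tau_{\mathcal G}$. In that distance, points of $A$ are within $2\theta<1$ of each other and at distance 1 from the origin. This proves claim 1.

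For claim 2, write the non-zero canonicalised training inputs as $y_{g_i}$. A test input with label 1 is canonicalised to $y_G$. With probability at least $1-n\alpha$, we have $\chi(g_i^{-1}G)<d/3$ for all $i$. In that case,

$$
\|y_G-y_{g_i}\|\ge\sqrt{4/3-2\theta}-2\theta>1
$$

for all $i$. The nearest training input is then the origin, and the prediction is wrong. ∎

**Example 5.4 (Cyclic shifts).** For shifts of a signal in $\mathbb R^d$, we have $\theta=O(\sqrt{\log d/d})$ and $\alpha=1/d$. For large $d$, the canonicalised rule needs $\Omega(d)$ examples to reach small risk.

**Example 5.5 (Signs of eigenvectors).** Let $\{\pm1\}^m$ change the signs of $m$ vectors in $\mathbb R^k$. Then $\theta=O(k^{-1/2})$, and Hoeffding's inequality gives $\alpha\le e^{-m/18}$. Once $k$ exceeds an absolute constant, the number of examples needed is exponential in $m$.

**Example 5.6 (Weighted graphs).** Let $\mathsf S_m$ act on $m\times m$ matrices by relabelling vertices. Here $d=m^2$, $\theta=O(\sqrt{\log m/m})$, and $\chi(g)$ is the square of the number of fixed points of $g$. A random permutation has at least $j$ fixed points with probability at most $1/j!$, so

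$$
1/\alpha\ge\lceil m/\sqrt3\rceil!=e^{\Omega(m\log m)}.
$$

This applies to every measurable canonical form, whatever its computational cost.

# 6 Connections and Extensions

## Summary

We relate the results to the two viewpoints in [9] and record what remains open.

## 6.1 Orbit Averaging and Orbit Representatives

The reduction to a cross-section in [9] is exact for invariant hypotheses and algorithms. The loss studied here enters afterwards, when the representatives are treated as an ordinary subset of $\mathcal X$. Nearby orbits may then have distant representatives.

Theorem 3.1 shows that a cross-section adapted to the support controls this effect. Theorems 4.2, 4.7 and 5.3 show that a cross-section fixed in advance need not. This suggests a statistical reason to learn the canonicalisation from data, as proposed by Kaba et al. [13]. Our lower bounds in Sections 4 and 5 choose the distribution after $\pi$, so they do not apply to a rule trained on that distribution.

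## 6.2 Ideas for Future Work

**The Euclidean constant.** The constant 4 is sharp for general metrics and for $\ell_1$. For Euclidean distance, Theorems 3.1 and 3.2 place the threshold between 2 and 4. We have not determined it.

**The price for a given group.** Theorem 4.2 is sharp for the worst group in each dimension. For planar point clouds the dependence on $m$ is sharp at fixed stretch, but the dependence on $s$ is open.

**Efficient constructions.** Both upper bounds are existence results. It would be useful to know for which groups they can be approached by a canonicalisation computable in polynomial time.

# Appendix A: Useful Results

Both results below are known. We include short proofs.

**Lemma A.1 (Online bidding [4]).** For $0<\kappa<4$ there are $0<r_1<\dots<r_L$ such that every sequence $0=j_0<j_1<\dots<j_m=L$ satisfies (3.1) for some $k$.

*Proof.* Choose $\beta>1$ with $\kappa'=\kappa\beta<4$, and set $r_i=\beta^i$. Suppose that (3.1) fails for every $k$. Write $S_k=r_{j_1}+\dots+r_{j_k}$ and $S_0=0$. Then $S_1\le\kappa'$ and

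$$
S_{k+1}\le\kappa'(S_k-S_{k-1})\qquad(1\le k<m).
$$

The ratios $u_k=S_{k+1}/S_k$ satisfy $u_1\le\kappa'$ and

$$
1<u_k\le\kappa'(1-1/u_{k-1})\le(\kappa'/4)u_{k-1}\qquad(2\le k<m).
$$

So $m$ is at most some $m_0$ depending only on $\kappa'$, and $\beta^L\le S_m\le4^{m_0}$. This is false for large $L$. ∎

**Lemma A.2 (Kneser [16]).** Let $V(u)$ be the volume of the closed $u$-neighbourhood of a non-empty compact set $E\subset\mathbb R^d$. Then $V(bu)\le b^dV(u)$ for all $u>0$ and $b\ge1$.

*Proof.* Suppose first that $E$ is finite. The Voronoi cell of $z\in E$ is convex and contains $z$. Contracting about $z$ by the factor $1/b$ therefore maps the part of the $bu$-neighbourhood in this cell into the part of the $u$-neighbourhood in the same cell. Sum over $z$.

For general $E$, exhaust a countable dense subset by finite sets to obtain the inequality for open neighbourhoods. Closed neighbourhoods are decreasing limits of open ones. ∎
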